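# The Unavoidable Price of Reluctant Transfer for Individualized Treatment Rules in Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning for individualized treatment rules (ITRs) should help when the source model is nearly right and do no harm otherwise. Under squared error, Stein shrinkage achieves both. We show that this is impossible for the value of an ITR, and we determine how much harm must be accepted. Our setting is a multi-armed Gaussian linear model with $p$ treatment coefficients, a fixed full-rank design of size $n$, and known error variance and covariate distribution. The benchmark is the target-only least squares rule. The *price of transfer* is the smallest worst-case loss in value among procedures that remove a given fraction of the benchmark's regret over a class of shifts.

For fixed $p$, under a curvature condition, consider $k$-sparse shifts in a fixed neighborhood of the source model, taken up to scale. Removing a small fixed fraction of the regret has a price of exact order $n^{-(p-k+1)/2}$ if $k\le p-4$. Otherwise the price is at least of order $1/n$, the order of the regret itself. When the gain is required only at the source model, we identify the fraction at which the price jumps from $n^{-(p+1)/2}$ to $1/n$. As $p\to\infty$, for classes with small metric entropy, non-vanishing signal and curvature on hemispheres, the price relative to the regret is $\exp\{-\mathcal I+o(p)\}$ for every fixed fraction, where $\mathcal I$ is a Gaussian channel capacity. Any sufficiently accurate transfer estimator can be safeguarded at this price.

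## 1 Introduction

A small site in a clinical trial can estimate its ITR from its own patients, or it can start from a model fitted at a larger site. The second option is attractive, but treatment effects may differ between sites, and patients may then fare worse than if the source had been ignored. This is known as negative transfer. Oh and Qian (2025) proposed Reluctant Transfer Learning (RTL) for this situation. It keeps the source coefficients and adds a sparse, penalized shift. Their regret bound depends on the smaller of the two sample sizes, so it does not compare RTL with a target-only analysis. They list negative transfer among the limitations of the method.

Protection against negative transfer has mostly been studied for estimation and prediction. Some guarantees compare rates of convergence (Li et al., 2022; Tian and Feng, 2023), and others hold up to a validation error (Zhou, 2026). Chakraborty and Maity (2026) quantify the cost of adapting to unknown source biases. Under quadratic loss, exact protection is possible in dimension three or more, since shrinkage toward the source can dominate the target-only estimator under every shift (Green and Strawderman, 1991; see also Chen et al., 2015; Wang and Lin, 2026).

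Less is known for decisions. Ishihara and Kurisu (2022) compare the maximum regrets of shrinkage rules under bounded heterogeneity. Kitagawa and Martinalli (2026) obtain Stein-type dominance in a local limit experiment for a quadratic control problem. Neither result says whether an ITR can benefit from a source while being protected against every shift, or how close one can come.

In the present work, we answer this question for Gaussian linear models with a fixed design, known variance and known covariate distribution, taking least squares as the benchmark. Exact protection is impossible (Theorem 1). Our main results are matching upper and lower bounds on the unavoidable harm, under curvature conditions on the value.

- In fixed dimension, for a small fixed gain, each coefficient that may shift multiplies the price by $\sqrt n$, until only three coefficients are held fixed (Theorem 2). This gives a quantitative reason for reluctance.
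- At the source model, gains below the best one that Stein shrinkage offers in the limit experiment cost $n^{-(p+1)/2}$. Larger gains cost $1/n$ (Theorem 3).
- In growing dimension, for classes of small entropy, the exponent of the price is a channel capacity when curvature holds on hemispheres or the signal-to-noise ratio diverges. It is the same for removing 1% of the regret as for removing 99% (Theorem 4).

The reason is geometric. An ITR depends only on the direction of the coefficient vector, and directions form a compact space. In Euclidean space, shrinkage can push its cost off to infinity. On a sphere, the best it can do is spread the cost thinly.

Several ingredients are classical. Trading a local gain against worst-case risk goes back to Hodges and Lehmann (1952) and Bickel (1983). We use the link between shrinkage and potential theory due to Brown (1971) and Stein (1981), sums of potentials as in George (1986), and limit experiments as in Hirano and Porter (2009). McCormack and Hoff (2022) noted that shrinkage can fail on a circle.

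The paper is organized as follows. Section 2 defines the price of transfer and states the theorems. Section 3 applies them to binary and multi-armed treatments and to RTL. Section 4 discusses limitations. Proofs are in the Appendix.

## 2 The Price of Transfer

Denote the target data by $(Y_i,O_i,A_i)$, $i=1,\dots,n$. Here $O_i$ contains covariates, $A_i$ is one of finitely many treatments, and large outcomes $Y_i$ are preferred. We assume
$$Y_i=\Psi(O_i)^\top\omega+\Phi(O_i,A_i)^\top\beta_t+\varepsilon_i,\qquad \beta_t=\beta_s+\theta\in\mathbb R^p,\quad p\ge2.\tag{1}$$
The vector $\Psi$ contains main effects and $\Phi$ contains the terms involving treatment. We condition on the source data, so the fitted source coefficient $\beta_s$ is a fixed vector. The shift $\theta$ is unrestricted. Throughout, we assume the following.

**(A1)** The errors are independent $N(0,\sigma^2)$ with $\sigma$ known. The design is fixed and has full column rank. The distribution of $O$ in the target population is known, and $\Psi$ and $\Phi$ are integrable under it.

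The value $V(\pi)$ of a possibly randomized rule $\pi$ is the mean outcome in the target population under $\pi$. Let $\pi_\beta$ assign a treatment $j$ that maximizes $\Phi(O,j)^\top\beta$, so that $\pi_{\beta_t}$ is optimal. A *procedure* $\hat\pi$ maps the data to a rule, and its regret is $R(\beta_t,\hat\pi)=E[V(\pi_{\beta_t})-V(\hat\pi)]$. Let $\tilde\beta\sim N(\beta_t,\Sigma_n)$ be the least squares estimator. The *target-only rule* is $\pi_{\tilde\beta}$, and we write $R_0(\beta_t)$ for its regret.

A procedure has *gain* $\gamma$ on a set $\Theta$ if $R\le(1-\gamma)R_0$ for all $\beta_t\in\Theta$ and all $\omega$. We define its negative transfer, and the price of transfer, by
$$\mathrm{NT}(\hat\pi)=\sup_{\omega,\;\beta_t\in\mathbb R^p}\{R(\beta_t,\hat\pi)-R_0(\beta_t)\},\qquad \mathcal P(\Theta,\gamma)=\inf\{\mathrm{NT}(\hat\pi):\hat\pi\text{ has gain }\gamma\text{ on }\Theta\},\tag{2}$$
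with $\inf\emptyset=\infty$.

**Theorem 1.** *Suppose (A1) holds. If $\mathrm{NT}(\hat\pi)=0$, then $R(\beta_t,\hat\pi)=R_0(\beta_t)$ for all $\beta_t$ and $\omega$.*

Theorem 1 follows from a standard Bayes argument. The remaining theorems determine the size of the obstruction.

### 2.1 Fixed dimension

Let $v(\beta)=E\max_j\Phi(O,j)^\top\beta$. We impose two regularity conditions.

**(A2)** The dimension $p$, the function $v$ and the vector $\beta_s\ne0$ are fixed, and $n\Sigma_n\to\Sigma$, a positive definite matrix.

**(A3)** The function $v$ is twice continuously differentiable near $\beta_s$, and $\nabla^2v(\beta_s)$ has rank $p-1$.

**Remark.** Since $v$ is homogeneous, $p-1$ is the largest possible rank. Assumption (A3) says that regret is locally quadratic in the error of direction. It plays the role of a two-sided version of the margin condition of Qian and Murphy (2011) with exponent one.

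For $0\le k\le p-1$ and fixed $\tau>0$, let
$$\Theta_k=\{c(\beta_s+\theta):\ 1/2\le c\le2,\ \|\theta\|_0\le k,\ \|\theta\|\le\tau\}.$$
The factor $c$ changes the size of the effects but not the optimal rule. For small $\tau$, we have $R_0\asymp1/n$ on $\Theta_k$.

**Theorem 2.** *Suppose (A1)–(A3) hold and $\tau$ is sufficiently small.*

*(i) If $k\le p-4$, there is $\gamma_0>0$ such that, for each $\gamma\in(0,\gamma_0]$,*
$$\mathcal P(\Theta_k,\gamma)\asymp n^{-(p-k+1)/2}.$$

*(ii) If $k\ge p-3$, then $\liminf_n n\,\mathcal P(\Theta_k,\gamma)>0$ for every $\gamma>0$.*

At the source model we can locate the boundary between cheap and expensive gains. Let $H=\Sigma^{1/2}\nabla^2v(\beta_s)\Sigma^{1/2}$, and let $e$ be the unit vector in the direction of $\Sigma^{-1/2}\beta_s$. Then $H$ is positive definite on $e^\perp$. Consider estimating $\theta\in e^\perp$ from $X\sim N(\theta,I_{p-1})$ under the loss $(\delta-\theta)^\top H(\delta-\theta)$. Let $\gamma^*$ be the supremum of the proportional risk reduction at $\theta=0$ over all estimators whose risk nowhere exceeds that of $X$.

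**Theorem 3.** *Suppose (A1)–(A3) hold. Then*
$$\mathcal P(\{\beta_s\},\gamma)\asymp\begin{cases}n^{-(p+1)/2},&0<\gamma<\gamma^*,\\ n^{-1},&\gamma^*<\gamma<1.\end{cases}$$

**Remarks.**

1. If $p\le3$, then $\gamma^*=0$, as the proof of Theorem 2(ii) shows.
2. If $p\ge4$, the estimator $X-(p-3)H^{-1}X/(X^\top H^{-1}X)$ of Berger (1976) gives $\gamma^*\ge(p-3)\lambda_{\min}/\operatorname{tr}H$. Here $\lambda_{\min}$ is the smallest eigenvalue of $H$ on $e^\perp$. When the eigenvalues are equal, the bound is $(p-3)/(p-1)$.

### 2.2 Growing dimension

We now use the standardized coordinates $\mu=\Sigma_n^{-1/2}\beta_t$ and $Z=\Sigma_n^{-1/2}\tilde\beta\sim N(\mu,I_p)$, and we regard $\Theta$ as a set of values of $\mu$. Write $\bar x=x/\|x\|$. Let $D(x,z)$ be the loss in value from using the rule with standardized coefficient $z$ when the truth is $x$. As $p\to\infty$, we assume the following for fixed $\kappa\ge1$, $\alpha_0\in(0,\pi/2]$ and $\rho_0>0$ with $(1+\rho_0)\sin^2\alpha_0>1$.

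**(A4)** There are $0<a\le b\le\kappa a$ such that, for all $x\neq0$ and all $z$ within angle $\alpha_0$ of a point of $\Theta$,
$$\tfrac a2\|x\|\,\|\bar x-\bar z\|^2\le D(x,z)\le\tfrac b2\|x\|\,\|\bar x-\bar z\|^2.\tag{3}$$

**(A5)** The set $\Theta$ is compact. With $r=\min_\Theta\|\mu\|$, we have $\max_\Theta\|\mu\|\le\kappa r$ and $\rho:=r^2/p\ge\rho_0$. For each fixed $\eta>0$, the set $\Theta$ can be covered by $e^{o(p)}$ balls of radius $\eta\sqrt p$.

Let $\bar R=\sup_\Theta R_0$ and
$$\mathcal I=\frac{p-1}{2}\log(1+\rho).$$
This is the Shannon capacity of $p-1$ Gaussian channels with signal-to-noise ratio $\rho$.

**Theorem 4.** *Suppose (A1), (A4) and (A5) hold.*

*(i) For every fixed $\gamma\in(0,1)$,*
$$e^{-\mathcal I-o(p)}\le\mathcal P(\Theta,\gamma)/\bar R\le e^{-\mathcal I+o(p)}(\sin\alpha_0)^{1-p}.$$

*(ii) Let $\eta>0$ be small and fixed, and let $p$ be large. For any estimator $T$ of $\mu$, there is a procedure with*
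$$\mathrm{NT}\le\bar R\,e^{-\mathcal I+C\eta p}(\sin\alpha_0)^{1-p}$$
*that, at every $\mu\in\Theta$, returns the rule based on $T$ with probability at least $1-P(\|T-\mu\|>\eta\sqrt p)-e^{-c\eta^2p}$. The constants $c,C$ depend only on $\kappa,\alpha_0,\rho_0$.*

**Remarks.**

1. If $\alpha_0=\pi/2$, then $\log(\mathcal P/\bar R)=-\mathcal I+o(p)$. If $\rho\to\infty$, then $\log(\mathcal P/\bar R)\sim-\mathcal I$ for any $\alpha_0$.
2. The procedure in (ii) accepts $T$ if it is near $\Theta$ and if $\|Z-T\|$ and $\|Z\|$ have the sizes expected under $\mu=T$. Otherwise it uses the target-only rule. With a small probability it instead applies a shrinkage correction, which cancels nearly all the harm of wrong acceptances.

## 3 Examples

In this section $O\sim N(0,I_q)$, and the eigenvalues of $n\Sigma_n$ are bounded away from zero and infinity. A linear change of coordinates with bounded condition number preserves (3) up to constants, because it induces a bi-Lipschitz map of the sphere.

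### 3.1 Binary treatment setting

Let $A\in\{0,1\}$ and $\Phi=AO$. Then $v(\beta)=\|\beta\|/\sqrt{2\pi}$. Hence (A3) holds, and (A4) holds with $\alpha_0=\pi/2$ and $a\asymp b\asymp n^{-1/2}$.

Suppose $\|\beta_s\|$ is bounded and the source sample has size $n_s$. Let $\Theta$ correspond to the vectors $\beta_t=\beta_s+\theta+\zeta$ with norm in a fixed interval $[c,C]\subset(0,\infty)$, where $\|\theta\|_0\le k$ and $\|\zeta\|^2\le Cp/n_s$. The term $\zeta$ allows for estimation error in the source. If $k\log n=o(p)$ and $n/n_s\to0$, then (A5) holds with $\rho\asymp n/p$.

Let $T$ be the standardized RTL estimator with unit weights, unpenalized main effects, and a penalty equal to a large multiple of $\sigma^2\sqrt{n\log p}$. The Lasso oracle inequality (Bickel et al., 2009, Theorem 6.1) gives, with probability tending to one,
$$\|T-\mu\|^2\le C\{\|\Sigma_n^{-1/2}\zeta\|^2+k\log p\}=o(p).$$
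By Theorem 4(ii) and (3), the safeguarded procedure therefore has two properties.

- On $\Theta$, with probability tending to one, it equals RTL and loses $O(k\log p/n+p/n_s)$ in value. The target-only regret is of order $p/n$.
- Under *every* shift, its expected value falls below that of the target-only rule by at most $C(p/n)(1+\rho)^{-(p-1)/2}e^{C\eta p}$. Since $\eta$ is arbitrary, this exponent is optimal.

### 3.2 Multi-armed setting

Let there be $K\ge2$ arms, with $K$ fixed, and let $\Phi=A\otimes(1,O)$ with dummy coding. Then $p=(K-1)(q+1)$. Arm $j$ has effect $\beta_j^\top(1,O)$ with slope vector $s_j$, and $\beta_0=0$.

Suppose $s_1,\dots,s_{K-1}$ are linearly independent. The effects then have a nondegenerate normal distribution, so $v$ is smooth near $\beta$. Differentiating across the decision boundaries gives
$$\delta^\top\nabla^2v(\beta)\delta=\sum_{j<l}\frac1{\|s_j-s_l\|}\int_{F_{jl}}\{(\delta_j-\delta_l)^\top(1,o)\}^2\phi(o)\,dS(o).$$
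Here $\phi$ is the standard normal density and $F_{jl}$ is the facet on which arms $j$ and $l$ tie for best. Every pair has such a facet. A null vector must therefore satisfy $\delta_j-\delta_l=c_{jl}(\beta_j-\beta_l)$, and linear independence forces all $c_{jl}$ to be equal. Thus (A3) holds. With two arms, Theorem 2 says that a small gain can be had at a price of $o(1/n)$ exactly when $q\ge k+3$.

For growing $q$, note that $D(x,z)$ involves at most $2(K-1)$ slope vectors. By rotation invariance it can be computed with $q=2(K-1)$. The argument of Lemma 4(a) and compactness then give (A4) for some fixed $\alpha_0$, provided the smallest singular value of the slope matrix is at least $c\|\beta_t\|$ on $\Theta$. Take the class of Section 3.1 with this restriction, and let $n/p\to\infty$. Then $\log(\mathcal P/\bar R)\sim-\frac p2\log(n/p)$.

## 4 Discussion

In the model studied here, a source cannot improve the least squares ITR under one shift without worsening it under another. The unavoidable harm is nevertheless very small when enough coefficients are held fixed. It becomes comparable to the whole regret when the procedure must accommodate shifts in all but three of them.

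The results have several limitations. The benchmark is unpenalized, so we do not cover designs with more coefficients than patients, such as the simulations of Oh and Qian (2025). The lower bounds are conditional on the design, and averaging over a random design can change admissibility (Brown, 1990). The upper bounds use normal errors, a known variance and a known covariate distribution, and we have not studied the computation of the shrinkage correction. Covariates with finite support violate (A3). Finally, we have not determined the price at $\gamma=\gamma^*$ or the largest possible $\gamma_0$ in Theorem 2.

## References

Berger, J. O. (1976). Minimax estimation of a multivariate normal mean under arbitrary quadratic loss. *J. Multivariate Anal.*, 6, 256–264.

Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics*, 511–528.

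Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 37, 1705–1732.

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 30, 207–216.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, 42, 855–903.

Brown, L. D. (1990). An ancillarity paradox which appears in multiple linear regression. *Ann. Statist.*, 18, 471–493.

Chakraborty, A., and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

Chen, A., Owen, A. B., and Shi, M. (2015). Data enriched linear regression. *Electron. J. Stat.*, 9, 1078–1112.

George, E. I. (1986). Minimax multiple shrinkage estimation. *Ann. Statist.*, 14, 188–205.

Green, E. J., and Strawderman, W. E. (1991). A James–Stein type estimator for combining unbiased and possibly biased estimators. *J. Amer. Statist. Assoc.*, 86, 1001–1006.

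Hirano, K., and Porter, J. R. (2009). Asymptotics for statistical treatment rules. *Econometrica*, 77, 1683–1701.

Hodges, J. L., and Lehmann, E. L. (1952). The use of previous experience in reaching statistical decisions. *Ann. Math. Statist.*, 23, 396–407.

Ishihara, T., and Kurisu, D. (2022). Shrinkage methods for treatment choice. arXiv:2210.17063.

Kitagawa, T., and Martinalli, S. (2026). Evidence-based policy choice in macroeconomics. arXiv:2610.27405.

Li, S., Cai, T. T., and Li, H. (2022). Transfer learning for high-dimensional linear regression: Prediction, estimation and minimax optimality. *J. R. Stat. Soc. B*, 84, 149–173.

McCormack, A., and Hoff, P. (2022). The Stein effect for Fréchet means. *Ann. Statist.*, 50. arXiv:2009.09101.

Oh, E. J., and Qian, M. (2025). Reluctant transfer learning in penalized regressions for individualized treatment rules under effect heterogeneity. arXiv:2511.08559.

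Qian, M., and Murphy, S. A. (2011). Performance guarantees for individualized treatment rules. *Ann. Statist.*, 39, 1180–1210.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 9, 1135–1151.

Tian, Y., and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *J. Amer. Statist. Assoc.*, 118, 2684–2697.

Wang, R., and Lin, X. (2026). Divide-and-shrink: An efficient and heterogeneity-agnostic approach for transfer estimation using summary statistics. arXiv:2606.08981.

Zhou, Y. (2026). Black-box assisted regression: Phase transitions and minimax optimality. arXiv:2606.25743.

## Appendix

### A.1 Preliminaries

We work in standardized coordinates. For a rule $\pi$, let $u(\pi)=\Sigma_n^{1/2}E\,\Phi(O,\pi(O))$. Up to a term free of $\pi$, we have $V(\pi)=\mu^\top u(\pi)$. The vectors $u(\pi)$ form a compact convex set $\mathcal K$ with support function $h(x)=v(\Sigma_n^{1/2}x)$. Let $u_z$ correspond to the rule with coefficient $z$, so that $D(x,z)=h(x)-x^\top u_z$.

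By measurable selection, every measurable $u:\mathbb R^p\to\mathcal K$ defines a procedure, with regret $R(\mu,u)=h(\mu)-E_\mu\,\mu^\top u(Z)$. Conversely, fix the mean of the projection of $Y$ on the main-effect columns. In the resulting submodel, $\mu$ is unrestricted and $Z$ is sufficient. Any procedure can there be replaced by $u(Z)=E[u(\hat\pi)\mid Z]$ without changing its regret. These submodels partition the parameter space, so lower bounds need only consider such maps.

Let $\mathcal C$ be a cone of vectors $z$ for which (3) holds for all $x$. Comparing support functions shows that, for $z\in\mathcal C$,
$$\mathbb B(u_z-a\bar z,a)\subset\mathcal K\subset\mathbb B(u_z-b\bar z,b),\tag{4}$$
where $\mathbb B$ denotes a closed ball. The second inclusion gives the first inequality below. Taking $u=u_x$ and using (3) gives the second:
$$\|u-u_z\|^2\le2b\,\bar z^\top(u_z-u),\qquad\|u_x-u_z\|\le b\|\bar x-\bar z\|\qquad(u\in\mathcal K,\ x,z\in\mathcal C).\tag{5}$$
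Since $x^\top(u_z-u_x)\le0$, we always have
$$D(\mu,x)-D(\mu,z)\le\|\mu-x\|\,\|u_z-u_x\|.\tag{6}$$
Finally, if $\mathcal C$ contains the cap of angle $\alpha_0$ around $\mu$, then
$$D(\mu,z)\le Cb\|z-\mu\|^2/\|\mu\|\quad\text{for all }z,\tag{7}$$
with $C$ depending only on $\alpha_0$. Inside the cap, use (3) and $\|\bar z-\bar\mu\|\le2\|z-\mu\|/\|\mu\|$. Outside it, use $D\le2b\|\mu\|$ and $\|z-\mu\|\ge\|\mu\|\sin\alpha_0$.

**Proof of Theorem 1.** Let $U$ be uniform on the unit sphere, let $r>0$, and put $\ell(z)=\bar z^\top(u_z-u(z))\ge0$. By symmetry, $E[Ue^{rU^\top z}]=\bar z\,E[U_1e^{r\|z\|U_1}]$. Averaging over $\mu=rU$ gives
$$\mathrm{NT}(u)\ge E[R(rU,u)-R_0(rU)]=r\int\ell(z)\,e^{-r^2/2}\phi(z)\,E[U_1e^{r\|z\|U_1}]\,dz.\tag{8}$$
The weight on $\ell$ is positive for $z\ne0$. If $\mathrm{NT}(u)=0$, then $u(z)$ maximizes $z^\top u$ over $\mathcal K$ for almost every $z$. The convex function $h$ is differentiable almost everywhere, and at such points the maximizer is unique. Hence $u(z)=u_z$ almost everywhere. ∎

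**Lemma 1 (lower bound).** *Let $\mu_1,\dots,\mu_N$ have norm $r$, and let $0<\alpha<\pi/2$. Let $B_1,\dots,B_N\subset\mathcal C$ be disjoint sets such that $\alpha\le\angle(z,\mu_j)\le\pi/2$ and $r\|z\|\cos\alpha\ge1$ on $B_j$. Put*
$$\Lambda_j=R_0(\mu_j)-R(\mu_j,u)-E_{\mu_j}[D(\mu_j,Z);Z\notin B_j].$$
*Then*
$$\mathrm{NT}(u)\ge\frac{r\sin^{p-1}\alpha}{8bp^2}\sum_j(\Lambda_j)_+^2.$$

*Proof.* The density of $U_1$ is $c_p(1-t^2)^{(p-3)/2}$, with $c_p\ge1/\pi$. For $z\in B_j$, put $\lambda=r\|z\|$ and $\vartheta=\angle(z,\mu_j)$. Integrating by parts and then keeping only $|t|\le\cos\alpha$ gives
$$e^{-\lambda\cos\vartheta}E[U_1e^{\lambda U_1}]=\frac{c_p\lambda}{p-1}\int_{-1}^1e^{\lambda(t-\cos\vartheta)}(1-t^2)^{\frac{p-1}2}dt\ge\frac{1-e^{-2}}{\pi p}\sin^{p-1}\alpha\ge\frac{\sin^{p-1}\alpha}{4p}.$$
Since $\phi(z-\mu_j)=e^{-r^2/2}\phi(z)e^{\lambda\cos\vartheta}$, (8) yields
$$\mathrm{NT}(u)\ge\frac{r\sin^{p-1}\alpha}{4p}\sum_jE_{\mu_j}[\ell(Z);B_j].$$
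Off $B_j$, we have $\mu_j^\top(u(z)-u_z)\le D(\mu_j,z)$. On $B_j$, split $\mu_j$ into its components along and orthogonal to $z$. The first contributes a nonpositive amount, and the second has norm at most $\|z-\mu_j\|$. By (5), $\mu_j^\top(u(z)-u_z)\le\|z-\mu_j\|\sqrt{2b\ell(z)}$. The Cauchy–Schwarz inequality now gives $(\Lambda_j)_+^2\le2bp\,E_{\mu_j}[\ell(Z);B_j]$. ∎

The next two lemmas construct the shrinkage correction. Derivatives of $G$ are taken on the unit sphere.

**Lemma 2 (from potentials to procedures).** *Let $L\ge1$, $G_0>0$ and $\epsilon\ge0$. Let $G$ have a Lipschitz gradient that vanishes outside $\mathcal C$. Suppose $0\le G\le G_0$, $\|\nabla G\|\le L^2G_0$, and $\Delta G\le\epsilon-1_\Omega$ almost everywhere. Then some procedure $u$ satisfies, for all $\mu$,*
$$R(\mu,u)-R_0(\mu)\le\frac a{L^3G_0}\Big\{\epsilon-\frac1{60}P_\mu\big(\bar Z\in\Omega,\ L/2\le\|Z\|\le2L\big)\Big\}.$$

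*Proof.* The tangent field $f=\nabla G/\{15L^2(G_0+G)\}$ satisfies $\|f\|\le1$ and
$$\operatorname{div}f+15L^2\|f\|^2=\frac{\Delta G}{15L^2(G_0+G)}.$$
Let $\chi$ equal one on $[L/2,2L]$, vanish outside $[L/4,3L]$, and be linear in between. With $s=\|z\|$, define
$$w(z)=\chi(s)f(\bar z)-\chi(s)^2\|f(\bar z)\|^2\bar z,\qquad u(z)=u_z+aw(z).$$
Then $\|\bar z+w\|^2=\chi^2\|f\|^2+(1-\chi^2\|f\|^2)^2\le1$, so $u(z)\in\mathcal K$ by (4).

The field $w$ is Lipschitz with compact support. Gaussian integration by parts gives $R(\mu,u)-R_0(\mu)=aE_\mu[\operatorname{div}w-Z^\top w]$. In polar coordinates,
$$\operatorname{div}w-z^\top w=\frac\chi s\Big[\operatorname{div}f+\{s^2\chi-2s\chi'-(p-1)\chi\}\|f\|^2\Big].$$
The expression in braces is at most $9L^2+6\le15L^2$. Hence
$$\operatorname{div}w-z^\top w\le\frac{\chi}{15L^2sG_0}\Big(\epsilon-\frac12 1_\Omega\Big).$$
Finally, $\chi/s\le4/L$ everywhere and $\chi/s\ge1/(2L)$ on $[L/2,2L]$. ∎

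**Lemma 3 (potential of a cap).** *Let $p\ge4$, let $e$ be a unit vector, and let $0<\alpha\le(1-1/p)\alpha_0$. There is a function $G_{e,\alpha}$ of the angle $\vartheta$ to $e$, with Lipschitz gradient and vanishing for $\vartheta\ge\alpha_0$, such that*
$$0\le G_{e,\alpha}\le2\alpha^2,\qquad\|\nabla G_{e,\alpha}\|\le\alpha,\qquad\Delta G_{e,\alpha}\le3p\Big(\frac{\sin\alpha}{\sin\alpha_0}\Big)^{p-1}-1\{\vartheta\le\alpha\}.$$
*Moreover, $G_{e,\alpha}+\alpha\|\nabla G_{e,\alpha}\|\le C_p\alpha^2(1+\vartheta/\alpha)^{3-p}$.*

*Proof.* Let
$$m(\vartheta)=\sin^{2-p}\vartheta\int_0^{\vartheta\wedge\alpha}\sin^{p-2}s\,ds,\qquad\zeta(\vartheta)=\min\{1,\,p(1-\vartheta/\alpha_0)_+\},$$
and put $G_{e,\alpha}=\int_\vartheta^{\alpha_0}m\zeta$ for $\vartheta\le\alpha_0$. We have $m\le\vartheta$ on $[0,\alpha]$ and $m\le\alpha(\sin\alpha/\sin\vartheta)^{p-2}$ on $[\alpha,\alpha_0]$. Since $p\ge4$, integration gives the bounds on $G_{e,\alpha}$ and its gradient. Next,
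$$\Delta G_{e,\alpha}=\sin^{2-p}\vartheta\,\big(\sin^{p-2}\vartheta\;G_{e,\alpha}'\big)'=-1\{\vartheta\le\alpha\}-\zeta'm.$$
Where $\zeta'\ne0$, concavity gives $\sin\vartheta\ge(1-1/p)\sin\alpha_0$. Thus $-\zeta'm\le3p(\alpha/\alpha_0)(\sin\alpha/\sin\alpha_0)^{p-2}$. Finally, $\alpha/\alpha_0\le\sin\alpha/\sin\alpha_0$. ∎

Suppose $\mathcal C$ contains the cap of angle $\alpha_0$ around $e$, and that $L\ge1$ and $L\alpha\ge1$. Lemmas 2 and 3 then give a procedure such that, for all $\mu$,
$$R-R_0\le\frac a{L^3\alpha^2}\Big\{2p\Big(\frac{\sin\alpha}{\sin\alpha_0}\Big)^{p-1}-\frac1{120}P_\mu\big(\angle(Z,e)\le\alpha,\ L/2\le\|Z\|\le2L\big)\Big\}.\tag{9}$$

### A.2 Fixed dimension

Let $\mu_0=\Sigma_n^{-1/2}\beta_s$ and $r=\|\mu_0\|\asymp\sqrt n$. After a rotation that tends to the identity, we may assume $\bar\mu_0=e$ for all $n$. Write $Z=\mu_0+X+Se$ with $X\in e^\perp$. Put $\langle x,y\rangle=x^\top Hy/2$, $|x|^2=\langle x,x\rangle$ and $R_\infty=\operatorname{tr}H/2$.

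In the limit experiment, with $\xi=X-\theta$, the estimator $X+g(X)$ has excess risk
$$\mathcal E(\theta,g)=E_\theta[2\langle\xi,g\rangle+|g|^2].$$
If $\mathcal E(\cdot,g)\le0$, then $E_\theta|g|^2\le4R_\infty$ for all $\theta$. It follows that
$$\sup_x\int_{\mathbb B(x,1)}\|g\|^2<\infty.\tag{10}$$

**Lemma 4.** *Suppose (A1)–(A3) hold.*

*(a) For some fixed $\alpha_0\in(0,\pi/4]$ and all large $n$, (3) holds on the cap of angle $2\alpha_0$ around $\mu_0$, with $a\asymp b\asymp n^{-1/2}$.*

*(b) We have $nD(\mu,z)-|z-\mu|^2\to0$ uniformly for $\mu,z$ within bounded distance of $\mu_0$. Also $nR_0(\mu_0+\theta)\to R_\infty$.*

*(c) If $n\,\mathrm{NT}(u_n)\to0$ along a subsequence, there is a function $g$ such that, along that subsequence,*
$$\mathcal E(\theta,g)\le\limsup n\{R(\mu_0+\theta,u_n)-R_0(\mu_0+\theta)\}\le0\quad\text{for all }\theta\in e^\perp.$$

*Proof.* (a) First consider $D_v(x,z)=v(x)-x^\top\nabla v(z)$. The kernel of $\nabla^2v(\beta_s)$ is spanned by $\beta_s$, so Taylor's theorem gives $D_v(x,z)\asymp\|x-z\|^2$ for unit vectors near $\bar\beta_s$.

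The function $f=D_v(\cdot,\beta_s)$ is sublinear and vanishes at $\beta_s$. If $x$ is not a multiple of $\beta_s$, then $f(x)\ge f(x+t\beta_s)>0$ for large $t$. Also $f(-\beta_s)>0$, since otherwise $f(x)\le f(x+t\beta_s)=O(1/t)$ for every $x$. By continuity and compactness, the two-sided bound extends to all unit $x$ when $z$ lies in a smaller cap. Finally, $h(x)=n^{-1/2}v(M_nx)$, where $M_n$ converges to an invertible matrix.

(b) Use Taylor's theorem, then (7) and dominated convergence.

(c) Let $w_n(X)$ be the projection on $e^\perp$ of $n\{E[u_n(Z)\mid X]-u_{\mu_0}\}$, where $S\sim N(0,1)$ is averaged out. By (5), $E_0\|w_n\|^2\le2bn^2R(\mu_0,u_n)/r=O(1)$. Along a further subsequence, $w_n$ converges weakly in $L^2(N(0,I))$. Write the limit as $H\delta(X)$.

For $\theta,y\in e^\perp$ and $u\in\mathcal K$, the inequality $h(\mu_0+y)\ge(\mu_0+y)^\top u$ implies
$$h(\mu_0+\theta)-(\mu_0+\theta)^\top u\ge D(\mu_0+\theta,\mu_0)-D(\mu_0+y,\mu_0)+(y-\theta)^\top(u-u_{\mu_0}).$$
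Let $y$ be a bounded function of $X$. Gaussian likelihood ratios are square integrable, so
$$\liminf nR(\mu_0+\theta,u_n)\ge E_\theta\big[|\theta|^2-|y|^2+2\langle y-\theta,\delta\rangle\big]=E_\theta\big[|\delta-\theta|^2-|y-\delta|^2\big].$$
Take $y=\delta$ where $\|\delta\|\le t$ and $y=\theta$ elsewhere, and let $t\to\infty$. The claim follows with $g=\delta-X$. ∎

**Proof of Theorem 2.** Choose $\tau$ so that, in standardized coordinates, $\Theta_k$ lies within angle $\alpha_0$ of $\mu_0$ and has norms in $[r/3,3r]$. By (3) and (7), $R_0\asymp1/n$ uniformly on $\Theta_k$. The directions of $\Theta_k$ lie in finitely many great subspheres of dimension at most $k$. They contain an open piece of one with dimension exactly $k$, obtained by shifting $k$ coordinates that omit a nonzero coordinate of $\beta_s$.

*Upper bound in (i).* Take a maximal set of directions $e_1,\dots,e_N$ of $\Theta_k$ with mutual angles at least $1/r$. At most $C(1+r\vartheta)^k$ of them lie within angle $\vartheta$ of any point.

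Let $\alpha=2/r$ and $G=\sum_jG_{e_j,\alpha}$. Sum the last bound of Lemma 3 over dyadic shells. Since $k<p-3$, this gives $G\le C\alpha^2$ and $\|\nabla G\|\le C\alpha$. Also $\Delta G\le Cr^{k-p+1}-1_\Omega$, where $\Omega$ contains every direction within angle $1/r$ of $\Theta_k$.

Apply Lemma 2 with $L=r/2$, $r$ and $2r$, and average the three procedures. For all $\mu$,
$$n(R-R_0)\le Cr^{k-p+1}-cP_\mu(\bar Z\in\Omega,\ r/4\le\|Z\|\le4r).$$
The probability is bounded away from zero on $\Theta_k$. For large $n$, the procedure therefore has a fixed gain $\gamma_0>0$, and its negative transfer is $O(n^{-(p-k+1)/2})$.

*Lower bound in (i).* For fixed $M$, the set $\Theta_k$ contains at least $c_Mr^k$ points $\mu_j$ of norm $r$ whose mutual distances exceed $2M$. Let $\alpha=1/(Mr)$ and
$$B_j=\{z:\|z-\mu_j\|\le M,\ \angle(z,\mu_j)\ge\alpha\}.$$
By (7), $E_{\mu_j}[D(\mu_j,Z);B_j^c]\le Cn^{-1}P_{\mu_j}(B_j^c)^{1/2}$. For large $M$ and $n$, this is at most $\gamma R_0(\mu_j)/2$. A procedure with gain $\gamma$ thus has $\Lambda_j\ge c/n$. Since $r/b\asymp n$, Lemma 1 gives $\mathrm{NT}\ge cn^{-1}r^{k-p+1}$.

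*Part (ii).* Let $W\subset e^\perp$ be the tangent space at $e$ of the $k$-dimensional piece above. We may choose the rotation so that $W$ also does not depend on $n$. For each $\theta\in W$, the point $\mu_0+\theta$ lies in $\Theta_k$ for large $n$.

If the claim fails, Lemma 4 gives a function $g$ with $\mathcal E\le0$ everywhere and $\mathcal E\le-\gamma R_\infty$ on $W$. By (10), $\mathcal E$ is Lipschitz in $\theta$, so $\mathcal E\le-c$ on a tube of fixed width around $W$. The function $m(\theta)=E_\theta g$ is smooth, and Jensen's inequality gives $\mathcal E\ge\operatorname{div}(Hm)+|m|^2$. For any compactly supported Lipschitz function $f$,
$$-\int f^2\mathcal E\le\int\big(4\langle\nabla f,fm\rangle-|fm|^2\big)\le4\int|\nabla f|^2.$$
Take $f=f_1(\theta_W/t)f_2(\theta_\perp)$, where the arguments are the components along and orthogonal to $W$, and $f_1,f_2$ equal one on the unit balls. Divide by $t^k$ and let $t\to\infty$. This gives $\int\|\nabla f_2\|^2\ge c'>0$ for every such $f_2$ on $\mathbb R^{p-1-k}$.

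But $p-1-k\le2$. The integral is zero in dimension zero. It can be made arbitrarily small by a linear cutoff in dimension one and a logarithmic cutoff in dimension two. This is a contradiction. ∎

**Proof of Theorem 3.** Let $\gamma^*<\gamma<1$. If $n\mathcal P\to0$ along a subsequence, Lemma 4 contradicts the definition of $\gamma^*$. For the upper bound, use $u_{\mu_0}$ when $\|Z-\mu_0\|\le M$ and $u_Z$ otherwise. By (7), this procedure has gain $\gamma$ for large $M$. By (5) and (6), its excess regret is at most $(2bM/r)\|\mu-\mu_0\|P_\mu(\|Z-\mu_0\|\le M)$, which is $O(1/n)$ uniformly in $\mu$.

Now let $0<\gamma<\gamma^*$, so that $p\ge4$. The lower bound follows from the argument for Theorem 2(i) with the single point $\mu_0$. For the upper bound, choose $g$ and $\epsilon\in(0,1)$ with
$$\mathcal E(\cdot,g)\le0,\qquad(1-\epsilon)^2\mathcal E(0,g)<-\gamma R_\infty.$$
We localize $g$ and then cancel the harm caused by localization. Let $M=2^{J-2}$ for a large integer $J$. In Steps 1 and 2, constants without a subscript do not depend on $M$.

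*Step 1: localization.* Let $\psi(x)=\{1-\log(1+\|x\|)/\log M\}_+$ and $\tilde g=(1-\epsilon)\psi^2g$. Write $\psi_0=\psi(\theta)$ and $\psi_1=\psi(X)$. Then
$$d:=|\psi_1-\psi_0|\le\frac{\|\xi\|(1+\|\xi\|)}{(1+\|\theta\|)\log M}.$$
Subtracting the nonpositive quantity $(1-\epsilon)\psi_0^2\,\mathcal E(\theta,g)$ gives
$$\mathcal E(\theta,\tilde g)\le(1-\epsilon)E_\theta\Big[2(\psi_1^2-\psi_0^2)\langle\xi,g\rangle+\{(1-\epsilon)\psi_1^4-\psi_0^2\}|g|^2\Big].$$
The integrand is at most
$$(2\psi_1d+d^2)|g|(2|\xi|+|g|)-\epsilon\psi_1^2|g|^2\le\frac2\epsilon d^2(2|\xi|+|g|)^2.$$
By (10), it follows that
$$\mathcal E(\theta,\tilde g)\le\frac C{(1+\|\theta\|)^2\log^2M}.\tag{11}$$
As $M\to\infty$, we also have $\mathcal E(0,\tilde g)\to\mathcal E(0,(1-\epsilon)g)\le(1-\epsilon)\mathcal E(0,g)$.

*Step 2: correction.* Let $u^c$ be the average of the procedures (9) with $L=r$ and $\alpha=2^{j+1}/r$, for $j=1,\dots,J$. For large $n$ and all $\mu$,
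$$\epsilon n\{R(\mu,u^c)-R_0(\mu)\}\le C_Mn^{-(p-1)/2}-\Gamma_n(\mu),\qquad\Gamma_n(\mu)=\frac cJ\sum_{j=1}^J4^{-j}P_\mu(\|X\|\le2^j,\ |S|\le r/4).$$
Let $\Gamma(\theta)$ be the same sum without the restriction on $S$.

For $\|\theta\|\le2M$, the term with $2^j\in[1+\|\theta\|,\,2+2\|\theta\|]$ gives $\Gamma(\theta)\ge c/\{(1+\|\theta\|)^2\log M\}$, which we compare with (11). For $\|\theta\|>2M$, we use (10), the support of $\tilde g$, and the term $j=J$:
$$\mathcal E(\theta,\tilde g)\le C\|\theta\|M^pe^{-(\|\theta\|-M)^2/2},\qquad\Gamma(\theta)\ge\frac{c\,e^{-(\|\theta\|-2M)^2/2}}{M^2\log M}.$$
For large $M$, both cases give $\mathcal E(\theta,\tilde g)\le\Gamma(\theta)/4$. Fix such an $M$, large enough also that
$$(1-\epsilon)P(|N(0,1)|\le M)\,\mathcal E(0,\tilde g)<-\gamma R_\infty.\tag{12}$$
Now set $\tilde g$ to zero wherever its norm exceeds a large constant. The bound for $\|\theta\|>2M$ is unaffected, and $\mathcal E$ changes by an arbitrarily small amount uniformly on $\|\theta\|\le2M$. We may thus assume that $\tilde g$ is bounded, that $\mathcal E(\cdot,\tilde g)\le\Gamma/2$, and that (12) holds.

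*Step 3: combination.* Let $u^l(Z)=u_{Z+\tilde g(X)}$ if $|S|\le M$, and $u^l(Z)=u_Z$ otherwise. Put $u=(1-\epsilon)u^l+\epsilon u^c$. Then $n(R-R_0)\le F_n(\mu)+C_Mn^{-(p-1)/2}$, where
$$F_n(\mu)=(1-\epsilon)n\{R(\mu,u^l)-R_0(\mu)\}-\Gamma_n(\mu).$$
Let $t=\|\mu-\mu_0\|\ge3M+1$. The rule $u^l$ differs from $u_Z$ only if $\|Z-\mu_0\|\le2M$. By (5) and (6), the first term of $F_n$ is at most $Cte^{-(t-2M)^2/2}$. The event in the last term of $\Gamma_n$ contains $\mathbb B(\mu_0,4M)$, so $\Gamma_n\ge ce^{-(t-3M)^2/2}$. Hence $F_n\le0$ for $t\ge t_0$, with $t_0$ independent of $n$.

For $\mu=\mu_0+\theta+se$ within distance $t_0$ of $\mu_0$, Lemma 4(b) shows that $F_n$ converges uniformly to
$$(1-\epsilon)P(|N(s,1)|\le M)\,\mathcal E(\theta,\tilde g)-\Gamma(\theta)\le-\Gamma(\theta)/2<0.$$
Thus $F_n\le0$ everywhere for large $n$, and $\mathrm{NT}(u)=O(n^{-(p+1)/2})$. By (12), $u$ has gain $\gamma$ at $\mu_0$. ∎

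### A.3 Growing dimension

**Proof of Theorem 4.** Let $t=\eta\sqrt p$, and define
$$\mathcal S(\nu,s)=\Big\{z:\ \big|\|z-\nu\|-\sqrt p\big|\le s,\ \ \big|\|z\|-\sqrt{\|\nu\|^2+p}\big|\le s\Big\}.$$
Both defining functions are 1-Lipschitz in $z$ and in $\nu$. A 1-Lipschitz function of $Z$ has variance at most one and Gaussian tails, so
$$P_\mu(Z\notin\mathcal S(\mu,t))\le4e^{-(t-1)^2/2}.\tag{13}$$

*Step 1: geometry.* Let $\nu\in\Theta$, $L_\nu=\sqrt{\|\nu\|^2+p}\asymp r$ and $z\in\mathcal S(\nu,5t)$. For small $\eta$, we have $L_\nu/2\le\|z\|\le2L_\nu$ and $\|z-\nu\|<\|z\|$. Thus $\angle(z,\nu)$ is acute, and
$$\sin\angle(z,\nu)\le\frac{\|z-\nu\|}{\|z\|}\le\frac{(1+5\eta)\sqrt p}{(1-5\eta)L_\nu}=:\sin\alpha_\nu.$$
Since $(1+\rho_0)\sin^2\alpha_0>1$, we have $\alpha_\nu\le(1-1/p)\alpha_0$ for small $\eta$ and large $p$. In particular, $z\in\mathcal C$.

Also $L_\nu-\|\nu\|\le(\sqrt{1+\rho_0}-\sqrt{\rho_0})\sqrt p$, and the factor in parentheses is less than one. Therefore
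$$\|\bar z-\bar\nu\|^2=\frac{\|z-\nu\|^2-(\|z\|-\|\nu\|)^2}{\|z\|\|\nu\|}\ge\frac{c_1^2p}{\|\nu\|^2}\tag{14}$$
for some $c_1=c_1(\rho_0)>0$. Together with (3), (7) and (13), this shows that $R_0\asymp ap/r$ uniformly on $\Theta$.

*Step 2: lower bound.* Take $\mu_1\in\Theta$ of norm $r$. Let $\sin\alpha=(1-2\eta)/\sqrt{1+\rho}$ and $B_1=\{z\in\mathcal S(\mu_1,t):\angle(z,\mu_1)\ge\alpha\}$. The component of $Z$ orthogonal to $\mu_1$ has norm $\sqrt p+O_P(1)$, so $P_{\mu_1}(B_1)\to1$. By (7), a procedure with gain $\gamma$ has $\Lambda_1\ge c\gamma ap/r$. Lemma 1 gives
$$\mathrm{NT}\ge c\gamma^2(a/r)(1-2\eta)^{p-1}e^{-\mathcal I}.$$
Since $\eta$ is arbitrary, the lower bound in (i) follows.

*Step 3: the check.* Accept $T$ if $\operatorname{dist}(T,\Theta)\le t$ and $Z\in\mathcal S(T,2t)$. Let $u^{\rm ch}$ equal $u_T$ on acceptance and $u_Z$ otherwise.

Take a $t$-net $\nu_1,\dots,\nu_N\in\Theta$ with $N=e^{o(p)}$. On acceptance, let $j$ be the first index with $\|T-\nu_j\|\le2t$. Then $T\in\mathcal C$ and $Z\in\mathcal S_j:=\mathcal S(\nu_j,4t)$. Put $\mathcal S_j'=\mathcal S(\nu_j,5t)$.

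Fix any $\mu\ne0$. We bound the contribution of index $j$ to $R-R_0$. Let $d=\|\mu-\nu_j\|$ and $c_2=c_1/(8\sqrt\kappa)$, and assume $\eta\le c_2/2$.

If $d\le c_2\sqrt p$, then $\|\bar\mu-\bar T\|\le4c_2\sqrt p/\|\nu_j\|$, while (14) gives $\|\bar\mu-\bar Z\|\ge(c_1-2c_2)\sqrt p/\|\nu_j\|$. By (3), $D(\mu,T)\le D(\mu,Z)$, so the contribution is nonpositive.

If $d>c_2\sqrt p$, then (5) and (6) bound the contribution by $Cbd(\sqrt p/r)P_\mu(\mathcal S_j)$. Let $F$ be the standard normal distribution function. The Gaussian isoperimetric inequality (Borell, 1975) states that enlarging a set by distance $s$ increases $F^{-1}$ of its probability by at least $s$. The median of $\|Z-\nu_j\|$ is at least $\sqrt{d^2+p}-2$. Hence $P_\mu(\mathcal S_j')=F(-x)$ for some
$$x\ge\sqrt{d^2+p}-\sqrt p-5t-2\ge cd,$$
when $\eta$ is small and $p$ is large. The set $\mathcal S_j'$ contains the $t$-enlargement of $\mathcal S_j$, so
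$$P_\mu(\mathcal S_j)\le F(-x-t)\le e^{-xt}F(-x)\le e^{-cdt}P_\mu(\mathcal S_j').$$
Summing over $j$, we find $c_3>0$ such that, for large $p$ and all $\mu$,
$$R(\mu,u^{\rm ch})-R_0(\mu)\le\frac a{pr}\,e^{-c_3\eta p}\sum_jP_\mu(\mathcal S_j').\tag{15}$$

*Step 4: the correction.* Let $u^{(j)}$ be the procedure (9) with $e=\bar\nu_j$, $L=L_{\nu_j}$ and $\alpha=\alpha_{\nu_j}$. Since $L\alpha\asymp\sqrt p$, Step 1 gives
$$R(\mu,u^{(j)})-R_0(\mu)\le\frac{Ca}r\Big(\frac{\sin\alpha_{\nu_j}}{\sin\alpha_0}\Big)^{p-1}-\frac{ca}{pr}P_\mu(\mathcal S_j').\tag{16}$$
With probability $\epsilon=e^{-c_3\eta p/2}$, use $u^{(j)}$ for a uniformly chosen $j$. Otherwise use $u^{\rm ch}$.

For large $p$ we have $c\epsilon/N\ge e^{-c_3\eta p}$, so the negative terms in (16) cancel (15). Since $\sin^{p-1}\alpha_{\nu_j}\le e^{-\mathcal I+C\eta p}$, the bound on $\mathrm{NT}$ in (ii) follows. If $\mu\in\Theta$, $\|T-\mu\|\le t$ and $Z\in\mathcal S(\mu,t)$, then $T$ is accepted. With (13), this proves (ii).

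*Step 5: upper bound in (i).* By (A5) and a diagonal argument, $\Theta$ has a net of radius $t_p=o(\sqrt p)$ and size $N_p=e^{o(p)}$. Let $T$ be the net point nearest to $Z$. For $\mu\in\Theta$, let $\nu$ be the net point nearest to $\mu$. Then
$$\|T-\mu\|^2\le t_p^2+2(Z-\mu)^\top(T-\nu).$$
The inner product is at most $\|T-\nu\|$ times the largest absolute value of at most $N_p$ standard normal variables. Hence $E\|T-\mu\|^2\le C(t_p^2+\log N_p+1)=o(p)$, uniformly on $\Theta$.

By (7) and (16), the procedure of Step 4 has regret at most
$$E\,D(\mu,T)+E[D(\mu,Z);T\text{ rejected}]+\epsilon\{R_0(\mu)+Ca/r\}=o(ap/r),$$
uniformly on $\Theta$. It therefore has gain $\gamma$ for large $p$. Since $\eta$ is arbitrary, the upper bound follows. ∎
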